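# OPTIMAL SEMILOCAL CONVERGENCE CRITERIA FOR SECANT-TYPE METHODS IN TWO REGIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method $x_{n+1}=x_n-\delta F(x_n,y_n)^{-1}F(x_n)$, $y_n=\theta_nx_n+(1-\theta_n)x_{n-1}$, in Banach spaces, where $\delta F$ is a consistent approximation of $F'$ with Lipschitz constant $l$ and center-Lipschitz constant $l_0$. We obtain two semilocal convergence criteria. The first is implied by that of Argyros and Magreñán (which needs $|1-\theta_0|\le1$) and is strictly weaker when $l_0<l$. If $\{\theta_n\}$ is bounded and bounded away from $1$, and $l/l_0$ exceeds a finite value, it is necessary and sufficient for convergence throughout their class. The second is necessary and sufficient when $l=l_0$ and $\theta_n\ge1$, for a class defined by weaker hypotheses than theirs. In that class, the optimal constant for $\theta_n=1+\lambda$ falls short of the Kantorovich constant by a relative amount $2^{-(\pi+o(1))/\sqrt\lambda}$ as $\lambda\downarrow0$. Numerical examples compare the criteria.

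## 1. Introduction

Let $F$ be a Fréchet-differentiable operator from a convex subset $D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. We consider the equation

$$F(x)=0\tag{1.1}$$

and the secant-type method

$$x_{n+1}=x_n-\delta F(x_n,y_n)^{-1}F(x_n),\qquad y_n=\theta_nx_n+(1-\theta_n)x_{n-1},\qquad n\ge0.\tag{1.2}$$

Here $\theta_n\in\mathbb R$, and $\delta F(x,y)\in\mathcal L(\mathcal X,\mathcal Y)$ is a consistent approximation of the derivative. The values $\theta_n=1$ and $\theta_n=0$ give Newton's method and the secant method. The case $\theta_n=2$ is called the Kurchatov method in [6].

A semilocal criterion is a condition on the constants $l_0\le l$, a bound $c$ for $\|x_0-x_{-1}\|$ and a bound $\nu$ for $\|x_1-x_0\|$. For the secant method the classical criterion is $lc+2\sqrt{l\nu}\le1$ [7, 14, 15]. Parameters $\theta_n\in[0,1]$ were studied in [9, 11]. Argyros and his coauthors introduced $l_0$ into the majorizing sequences [1, 3–5]. The closest result to ours is Theorem 3.2 of Argyros and Magreñán [6], which allows bounded real $\theta_n$. It was refined in [2] by restricting the region on which $l$ is computed. For Newton's method, criteria involving only $l_0$ appear in [8, 10].

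The analysis in [6] bounds $\|x_n-x_0\|$ by the sum of the step lengths. As a result, the admissible $\nu$ tends to $0$ as $l\to\infty$. We instead majorize the distance from $x_n$ to an auxiliary chord or Newton sequence. The majorants of these auxiliary sequences are Kantorovich's [12]. A chord-type iteration serves as a predictor in [9], whereas ours appears only in the proof. The results are as follows.

1. Theorem 3.2 contains the theorem of [6] under weaker hypotheses, and its criterion is strictly weaker whenever $l_0<l$. The comparison assumes $|1-\theta_0|\le1$; otherwise the statement in [6] needs a correction (Remark 3.4).
2. Let $\{\theta_n\}$ be bounded and bounded away from $1$. Once $l/l_0$ exceeds a finite value, our criterion is the best possible one under the hypotheses of [6], and it no longer depends on $l$ (Theorem 4.1).
3. For $l=l_0$ and $\theta_n\ge1$, a second criterion is the best possible one under our weaker hypotheses, and its error bounds are attained (Theorem 4.2). For $\theta_n=1+\lambda$ and $c=0$, the optimal bound on $4l\nu$ is $1-2^{-(\pi+o(1))/\sqrt\lambda}$ as $\lambda\downarrow0$. The criterion of [6] loses at least a multiple of $\lambda$.

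Optimality always refers to the worst case over a class of problems. As in [6, Definition 3.1], $\delta F$ need not satisfy the secant equation. Outside the two regimes above we prove sufficiency only.

Section 2 treats the scalar sequences. The semilocal theorem is proved in Section 3 and its optimality in Section 4. Section 5 contains numerical examples.

## 2. Majorizing sequences for the secant-type method

Let $0<l_0\le l\le\infty$, $\nu>0$, $c\ge0$ and $\{\theta_n\}$ be given. Let $\tau_n$ be the point of $[0,1]$ nearest to $\theta_n$, and put $\sigma_n=|\theta_n-\tau_n|$ and $\lambda_n=|1-\theta_n|$. We assume throughout that $a:=l_0\lambda_0c<1$, and we set

$$k_0=\frac{l_0}{1-a},\quad k=\frac{l}{1-a},\quad \eta=\frac{\nu}{1-a},\quad g(t)=\eta+k_0t^2,\quad f(t)=g(t)-t.\tag{2.1}$$

Note that $f(\nu)=k_0(\nu+\lambda_0c)\nu>0$. If $4k_0\eta\le1$, we write $t^*$ for the smallest zero of $f$.

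We use two systems of sequences. Both start from

$$p_0=r_0=0,\qquad d_0=c,\qquad p_1=r_1=d_1=\nu,$$

and in both we write $\delta_n=p_{n+1}-p_n$ and $u_n=r_n-p_n$.

**System I.** For $n\ge1$,

$$\begin{cases}
p_{n+1}=g(p_n),\quad s_n=\tau_nr_n+(1-\tau_n)r_{n-1}+\sigma_nd_n,\quad b_n=k_0(r_n+s_n),\\
R_n=\min\{k(d_n+\lambda_{n-1}d_{n-1})d_n,\ g(r_n)+r_n-2p_n\},\\
d_{n+1}=R_n/(1-b_n),\quad r_{n+1}=g(r_n)+b_nd_{n+1}.
\end{cases}\tag{2.2}$$

**System II** (for $l=l_0$). For $n\ge1$,

$$\begin{cases}
p_{n+1}=p_n+f(p_n)/(1-2kp_n),\quad s_n=r_n+\lambda_nd_n,\quad b_n=k(r_n+s_n),\\
u_{n+1}=k\big[(u_n+\lambda_nd_n)u_n+(2u_n+\lambda_nd_n)\delta_n\big]/(1-b_n),\\
d_{n+1}=\delta_n+u_n+u_{n+1}.
\end{cases}\tag{2.3}$$

A system *stops* at the first $n$ with $b_n\ge1$. Our convergence criterion is

$$b_n<1\ \text{ for all } n\ge1,\qquad u_n\to0.\tag{2.4}$$

We call it $(C_1)$ for System I, $(C_\infty)$ for System I with $l=\infty$, and $(C_2)$ for System II. By induction, $r_n$ and $d_n$ in (2.2) are nondecreasing in $l$. Hence $(C_\infty)$ implies $(C_1)$.

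In both systems $u_n\ge0$, and $\delta_n,d_n>0$ for $n\ge1$. The $p_n$ are the chord or Newton iterates for $f$. If $t^*$ exists, then $p_n\uparrow t^*$ and $\{\delta_n\}_{n\ge1}$ is nonincreasing. If a system never stops, then $\{p_n\}$ is bounded and $t^*$ exists.

System I with $l=\infty$ and System II both have the form

$$u_{n+1}=\frac{\varphi_nu_n+\psi_n\delta_n}{1-b_n},\qquad d_{n+1}=\delta_n+u_n+u_{n+1}.\tag{2.5}$$

In the first case $\varphi_n=k_0(2p_n+u_n)+b_n$ and $\psi_n=b_n$. In the second, $\varphi_n=k(u_n+\lambda_nd_n)$ and $\psi_n=k(2u_n+\lambda_nd_n)$. For $n\ge1$ we have, respectively,

$$\delta_{n+1}=k_0(p_n+p_{n+1})\delta_n,\qquad \delta_{n+1}=\frac{k\delta_n^2}{1-2kp_{n+1}}.$$

So in these two cases all the sequences are nondecreasing in $\nu$.

For comparison, let $T_0=0$, $T_1=\nu$, $D_0=c$, $D_n=T_n-T_{n-1}$ for $n\ge1$, and

$$D_{n+1}=\frac{l_n(D_n+\lambda_{n-1}D_{n-1})D_n}{1-a-l_0\big[(1+|\theta_n|)T_n+\lambda_nT_{n-1}\big]},\qquad l_1=l_0,\quad l_n=l\ \ (n\ge2).\tag{2.6}$$

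This is the refined majorizing sequence of [6, Remark 3.3], with the initial term $a$ in every denominator. Let $(C_0)$ be the requirement that $l<\infty$ and all these denominators be positive.

**Lemma 2.1.** *If $(C_0)$ holds, then $(C_1)$ holds and, for $n\ge1$,*

$$r_n\le T_n,\qquad d_n\le D_n,\qquad s_n\le|\theta_n|T_n+\lambda_nT_{n-1}.\tag{2.7}$$

*If also $l_0<l$, then $(C_1)$ holds with $\nu$ replaced by any sufficiently close $\nu'$.*

*Proof.* We first show that $r_{n+1}\le r_n+d_{n+1}$. By (2.2), $r_{n+1}-r_n-d_{n+1}=f(r_n)-R_n$, which vanishes for $n=1$. Let $n\ge2$ and assume the inequality for smaller indices. Then $s_{n-1}\ge r_{n-1}-\lambda_{n-1}d_{n-1}$, and

$$f(r_n)=g(r_n)-g(r_{n-1})-b_{n-1}d_n\le k_0(r_n-s_{n-1})d_n\le k_0(d_n+\lambda_{n-1}d_{n-1})d_n.$$

The second entry of the minimum in (2.2) equals $f(r_n)+2u_n$. Therefore $f(r_n)\le R_n$.

Since $R_1=f(\nu)$, $\tau_n+\sigma_n=|\theta_n|$ and $1-\tau_n\le\lambda_n$, induction now gives $b_n<1$ and (2.7). As $1+|\theta_n|+\lambda_n\ge2$, we have $T^*:=\lim T_n\le1/(2k_0)$. Thus $d_n\to0$, and $\bar r=\limsup r_n$ satisfies $\bar r\le g(\bar r)$ and $\bar r\le1/(2k_0)$. Hence $\bar r\le t^*$ and $u_n\to0$.

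If $l_0<l$, then $f(r_2)<R_2$, because $u_2>0$. So $r_n<T_n$ and $d_{n+1}<D_{n+1}$ for $n\ge3$. The strict inequalities for $r_4,r_5,d_4,d_5$ persist, with the same right-hand sides, when $\nu$ is replaced by a nearby $\nu'$. The argument above then continues from $n=5$. $\square$

The next lemma gives a finite test for $(C_\infty)$ and $(C_2)$.

**Lemma 2.2.** *Consider a system of the form (2.5) with $4k_0\eta\le1$ and $b_1,\dots,b_{N-1}<1$, where $N\ge2$. Let $U\ge\max\{u_{N-1},u_N\}$. Let $\bar b,\bar\varphi,\bar\psi$ be upper bounds for $b_n,\varphi_n,\psi_n$, valid for $n\ge N$ whenever $u_{n-1},u_n\le U$ and $d_n\le\delta_{N-1}+2U$. If*

$$\bar\varphi U+\bar\psi\delta_N<(1-\bar b)U,$$

*then (2.4) holds.*

*Proof.* Since $\{\delta_n\}$ is nonincreasing, induction gives $u_n\le U$ and $b_n\le\bar b<1$ for $n\ge N$. Then $u_{n+1}\le(\bar\varphi u_n+\bar\psi\delta_n)/(1-\bar b)$, where $\bar\varphi<1-\bar b$ and $\delta_n\to0$. $\square$

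**Lemma 2.3.** *Suppose that $\sigma=\sup_{n\ge1}\sigma_n<\infty$ and*

$$a+2\sqrt{(2+\sigma)l_0\nu}\le1.\tag{2.8}$$

*Then $(C_\infty)$ holds, with $r_n,s_n\le1.34(1+\sigma)\eta$.*

*Proof.* Rescale so that $\eta=1$. Then $k_0(2+\sigma)\le1/4$, and so

$$k_0\le\tfrac18,\qquad 1\le p_2\le t^*<1.172,\qquad b_n\le\tfrac14\max\{r_n,r_{n-1},d_n\}.$$

With $x=p_1\in(0,1]$ we have

$$u_2=\frac{b_1\delta_1}{1-b_1}\le\frac{x(1-x+x^2/8)}{4-x}\le0.08.$$

Indeed, $q(x)=0.32-1.08x+x^2-x^3/8$ is positive on $[0,1]$, since $q(0.6)=0.005$, $q'(0.6)=-0.015$ and $q''\ge1.25$ there.

Assume that $u_j\le0.08+0.51(p_j-p_2)$ for $2\le j\le n$. Then $u_j<0.168$ and $r_j<1.34$. Also $d_n<1.34$, because $d_2=r_2-r_1$, and $d_n<0.172+0.336$ for $n\ge3$. Consequently $b_n\le0.335$, $\varphi_n\le0.649$ and

$$u_{n+1}\le0.98u_n+0.51\delta_n.$$

This completes the induction and shows that $u_n\to0$. $\square$

**Lemma 2.4.** *Let $\{\theta_n\}$ be bounded. There is $\nu_\infty\in(0,\infty)$ such that $(C_\infty)$ holds if and only if $\nu<\nu_\infty$. For $\nu=\nu_\infty$, System I with $l=\infty$ either stops or satisfies $\inf_{n\ge1}d_n>0$.*

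*Proof.* By monotonicity, Lemma 2.3 and the necessity of $4k_0\eta\le1$, the admissible $\nu$ form a bounded interval with left endpoint $0$. Let $\nu_\infty$ be its right endpoint. It suffices to prove the following claim: if the system does not stop and $\inf_{n\ge1}d_n=0$, then $(C_\infty)$ holds in a neighborhood of $\nu$.

Since $b_n\ge2k_0p_{n-1}$, (2.5) gives

$$u_{n+1}\ge\frac{4k_0p_{n-1}}{1-2k_0p_{n-1}}\,u_n\qquad(n\ge2).$$

If $6k_0t^*>1$, the factor is eventually at least $1$. If $6k_0t^*=1$, it tends to $1$ geometrically. In both cases $\inf_{n\ge2}u_n>0$, contrary to $\inf d_n=0$. Thus $6k_0t^*<1$.

Choose $U>0$ so small that $\bar b=k_0(2t^*+2U+3\sigma U)$ and $\bar\varphi=k_0(2t^*+U)+\bar b$ satisfy $\bar b+\bar\varphi<1$. Then choose $N$ with $d_N<U$ and $\bar b\delta_N<(1-\bar b-\bar\varphi)U$. Lemma 2.2 applies. These finitely many strict inequalities persist under small changes of $\nu$. $\square$

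We now turn to System II near Newton's method.

**Lemma 2.5.** *Let $l=l_0$ and $\lambda_n=\lambda>0$ for $n\ge1$. Let $h^*$ be the supremum of the values $h=l\nu/(1-a)^2$ for which $(C_2)$ holds. Then, uniformly in $a\in[0,1)$,*

$$1-4h^*=2^{-(\pi+o(1))/\sqrt\lambda}\qquad(\lambda\downarrow0).\tag{2.9}$$

*Proof.* Rescale so that $k=1$, and let $h\le1/4$. Put

$$\Delta=\sqrt{1-4h},\qquad m_n=1-2p_n,\qquad\gamma_n=\Delta^2/m_n^2.$$

Then $\delta_n=m_n(1-\gamma_n)/4$ and $m_{n+1}=m_n(1+\gamma_n)/2$. Hence $\sqrt{\gamma_{n+1}}=2\sqrt{\gamma_n}/(1+\gamma_n)$, and since $1/2\le m_1\le1$,

$$\tanh(2^{n-1}\Delta)\le\sqrt{\gamma_n}\le2^n\Delta.\tag{2.10}$$

Let $w_n=2u_n/m_n$, $\varepsilon_n=\lambda d_n/m_n$ and $\zeta_n=w_n+\varepsilon_n$. Then $1-b_n=m_n(1-\zeta_n)$ and $\zeta_1\le\lambda/2$, and (2.3) becomes

$$w_{n+1}=\frac{\zeta_n(1-\gamma_n+\zeta_n)-\varepsilon_n^2}{(1+\gamma_n)(1-\zeta_n)},\qquad
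\varepsilon_{n+1}=\frac\lambda2\left(\frac{1-\gamma_n+2w_n}{1+\gamma_n}+w_{n+1}\right).\tag{2.11}$$

Set $\omega=\sqrt\lambda/2$, $N=\pi/(4\omega)$ and $\rho=\lambda^{1/4}$. Fix $\kappa\in(0,1)$. We prove two assertions for all $\lambda$ that are small enough in terms of $\kappa$. Together they give (2.9).

*(i) If $\Delta\ge2^{-(1-\kappa)N}$, then $(C_2)$ holds.* By (2.11),

$$\zeta_{n+1}\le\Big(1+\frac\lambda2\Big)\frac{\zeta_n(1-\gamma_n+\zeta_n)}{(1+\gamma_n)(1-\zeta_n)}+\frac\lambda2\,\frac{1-\gamma_n+2\zeta_n}{1+\gamma_n}.\tag{2.12}$$

While $\zeta_n\le\rho$, this gives $\zeta_{n+1}-\zeta_n\le2(1+O(\rho))(\zeta_n^2+\omega^2)$. So $\arctan(\zeta_n/\omega)$, which is at most $2\omega$ for $n=1$, increases by at most $2\omega(1+O(\rho))$ per step. Let $M=\lceil(1-\kappa)N\rceil+1$. Induction gives

$$\zeta_n\le\omega\tan\big((1-\kappa/2)\pi/2\big)\le\rho\qquad(n\le M).$$

For $n\ge M$, (2.10) gives $\gamma_n>1/2$, and $\gamma_n\to1$. If $\lambda\le0.1$ and $\zeta_n\le0.1$, then (2.12) yields

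$$\zeta_{n+1}\le0.6\zeta_n+(1-\gamma_n)/30\le0.1.$$

Thus $\zeta_n<1$ for all $n$ and $\zeta_n\to0$, which proves (i).

*(ii) If $\Delta\le2^{-(1+\kappa)N}$, then $(C_2)$ fails.* Suppose that $\zeta_n<1$ for all $n$. Then $\varepsilon_n\le2\lambda$ by (2.11). For $n\le(1+\kappa/2)N$, (2.10) gives $\gamma_n\le2^{-\kappa N}\le\lambda^2$.

The numerator of $w_{n+1}$ lies in $[0,2]$, and the reciprocal of its denominator is at least $(1-\gamma_n)(1+\zeta_n)$. For these $n$ we therefore have $w_{n+1}\ge\zeta_n+2\zeta_n^2-14\lambda^2$ and $\varepsilon_{n+1}\ge\lambda/2-\lambda^2$. Hence

$$\zeta_{n+1}\ge\zeta_n+2V_n^2,\qquad V_n^2=\zeta_n^2+\tilde\omega^2,\quad\tilde\omega^2=\lambda/4-8\lambda^2.$$

It follows that $\arctan(\zeta_n/\tilde\omega)$ increases by at least $2\tilde\omega/(1+2V_n)^2$ per step. While $\zeta_n\le\rho$, this is $2\omega(1-O(\rho))$. So $\zeta_n>\rho$ for some $n\le(1+O(\rho))N$. From then on $1/\zeta_n$ decreases by at least $2/3$ per step, and $\zeta_n$ reaches $1$ within $O(1/\rho)=o(N)$ further steps. This is a contradiction. $\square$

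**Remark 2.6.** Criterion $(C_0)$ behaves differently in both regimes.

(a) It forces $1/(2k_0)>D_3\ge kD_2^2\ge kk_0^2\nu^4$. So the admissible $\nu$ tends to $0$ as $l\to\infty$.

(b) Let $c=0$, $l=l_0=1$ and $\theta_n=1+\lambda$. The numbers $X_n=(D_n+\lambda D_{n-1})D_n-f(T_n)$ satisfy $X_1=0$ and $X_{n+1}\ge X_n+\lambda D_nD_{n+1}$. Hence $(C_0)$ forces $1/4-\nu\ge-f(T^*)\ge\lambda\nu^3$, in contrast with (2.9).

## 3. Semilocal convergence of the secant-type method

We write $\overline U(x,R)$ for a closed ball, $D^0$ for the interior of $D$, and $D_c$ for the set of points of $D$ at which $F$ is continuous.

**Definition 3.1.** A triplet $(F,x_{-1},x_0)$, together with its approximation $\delta F$, belongs to the class $\mathcal W=\mathcal W(l_0,l,\nu,c,\{\theta_n\})$ if the following conditions hold.

$(\mathcal D_1)$ $D$ is convex, $F$ is Fréchet-differentiable on $D^0$, and $\delta F:D^0\times D^0\to\mathcal L(\mathcal X,\mathcal Y)$ satisfies $\delta F(x,x)=F'(x)$.

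$(\mathcal D_2)$ $x_0,y_0\in D^0$ and $\|x_0-x_{-1}\|\le c$. The operator $\mathcal A=\delta F(x_0,y_0)$ has a bounded inverse, and $\|\mathcal A^{-1}F(x_0)\|\le\nu$.

$(\mathcal D_3)$ $\|\mathcal A^{-1}(\delta F(x,y)-F'(x_0))\|\le l_0(\|x-x_0\|+\|y-x_0\|)$ for $x,y\in D^0$.

$(\mathcal D_4)$ If $l<\infty$, then for $x,y\in D^0$,
$$\|\mathcal A^{-1}(F'(x)-F'(y))\|\le2l\|x-y\|,\qquad\|\mathcal A^{-1}(\delta F(x,y)-F'(x))\|\le l\|x-y\|.$$

For $l<\infty$, the class $\mathcal K$ is obtained by replacing $(\mathcal D_4)$ with the condition used in [6]:

$$\|\mathcal A^{-1}(\delta F(x,y)-F'(z))\|\le l(\|x-z\|+\|y-z\|)\qquad(x,y,z\in D^0).\tag{3.1}$$

Taking $y=x$ or $z=x$ in (3.1) shows that $\mathcal K\subseteq\mathcal W$. The second inequality in $(\mathcal D_4)$ is a strong consistency condition in the sense of [13].

**Theorem 3.2.** *Let $(F,x_{-1},x_0)\in\mathcal W$. Suppose that $(C_1)$ holds, or that $l=l_0$ and $(C_2)$ holds. Suppose that the corresponding sequences satisfy*

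$$\overline U(x_0,\max\{r_n,s_n\})\subseteq D^0\quad(n\ge1),\qquad\overline U(x_0,t^*)\subseteq D_c.\tag{3.2}$$

*Then (1.2) is well defined and converges to a solution $x^*\in\overline U(x_0,t^*)$ of (1.1). For $n\ge1$,*

$$\|x_n-x_0\|\le r_n,\qquad\|x_n-x_{n-1}\|\le d_n,\qquad\|x_n-x^*\|\le\min\Big\{u_n+t^*-p_n,\ \sum_{j>n}d_j\Big\}.\tag{3.3}$$

*The solution is unique in $\overline U(x_0,t^*)$. It is also unique among the points $y\in D_c$ with $l_0(t^*+\|y-x_0\|)+\|I-\mathcal A^{-1}F'(x_0)\|<1$.*

*Proof.* We may assume that $x_0=0$. By $(\mathcal D_3)$, $\|I-\mathcal A^{-1}F'(0)\|\le a$. The Banach lemma shows that $F'(0)$ is invertible, with $\|F'(0)^{-1}\mathcal A\|\le1/(1-a)$. Define

$$G(x)=x-F'(0)^{-1}F(x),\qquad B_n=I-F'(0)^{-1}\delta F(x_n,y_n).$$

Then (1.2) reads

$$x_{n+1}=G(x_n)+B_n(x_{n+1}-x_n),\tag{3.4}$$

and $(\mathcal D_3)$ gives $\|B_n\|\le k_0(\|x_n\|+\|y_n\|)$ and $\|G'(x)\|\le2k_0\|x\|$. Integration along a segment yields

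$$\|\mathcal A^{-1}(F(x)-F(z)-F'(0)(x-z))\|\le l_0(\|x\|+\|z\|)\|x-z\|\tag{3.5}$$

for $x,z\in D^0$. This extends to $D_c$ by applying it to $sx,sz$ and letting $s\uparrow1$. In particular,

$$\|z\|\le p,\quad\|x-z\|\le r-p\quad\Longrightarrow\quad\|G(x)-G(z)\|\le g(r)-g(p).\tag{3.6}$$

If $l<\infty$, then $(\mathcal D_4)$ shows that $E_n(z)=G(x_n)+B_n(z-x_n)-G(z)$ satisfies

$$\|E_n(z)\|\le k(\|z-x_n\|+\|x_n-y_n\|)\|z-x_n\|.\tag{3.7}$$

Finally, $G(0)-x_1=F'(0)^{-1}(\mathcal A-F'(0))x_1$ has norm at most $a\nu/(1-a)=\eta-\nu$. With (3.6), this gives $\|G(x_1)-x_1\|\le f(\nu)$.

*The auxiliary sequence.* Put $z_1=x_1$, and define

$$z_{n+1}=G(z_n)\ \text{ under }(C_1),\qquad z_{n+1}=G(z_n)+G'(z_n)(z_{n+1}-z_n)\ \text{ under }(C_2).$$

By induction,

$$\|z_n\|\le p_n,\qquad\|G(z_n)-z_n\|\le f(p_n),\qquad\|z_{n+1}-z_n\|\le\delta_n.\tag{3.8}$$

In the first case this follows from (3.6). In the second it follows from $\|G'(z_n)\|\le2kp_n<1$ and $\|G(z_{n+1})-z_{n+1}\|\le k\delta_n^2=f(p_{n+1})$. Thus $\{z_n\}$ converges to a point $x^*\in\overline U(0,t^*)$, with $F(x^*)=0$ and $\|z_n-x^*\|\le t^*-p_n$.

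*Comparison of the two sequences.* We prove by induction that

$$\|x_n-z_n\|\le u_n,\qquad\|x_n-x_{n-1}\|\le d_n.\tag{3.9}$$

This holds for $n=1$. Assume it up to $n$, so that $\|x_j\|\le r_j$ for $0\le j\le n$. The identities

$$y_n=\tau_nx_n+(1-\tau_n)x_{n-1}+(\theta_n-\tau_n)(x_n-x_{n-1})=x_n+(\theta_n-1)(x_n-x_{n-1})$$

give $\|y_n\|\le s_n$ in either system, and $\|x_n-y_n\|\le\lambda_nd_n$. Hence $x_n,y_n\in D^0$ and $\|B_n\|\le b_n<1$, so $x_{n+1}$ is well defined.

Suppose that $(C_1)$ holds. Passing through $G(z_n)$ and $z_n$, we obtain

$$\|G(x_n)-x_n\|\le[g(r_n)-g(p_n)]+f(p_n)+u_n=g(r_n)+r_n-2p_n.$$

Also $G(x_n)-x_n=-E_{n-1}(x_n)$. By (3.7), it follows that $\|G(x_n)-x_n\|\le R_n$, and so $\|x_{n+1}-x_n\|\le d_{n+1}$. By (3.4) and (3.6),

$$\|x_{n+1}-z_{n+1}\|\le g(r_n)-g(p_n)+b_nd_{n+1}=u_{n+1}.$$

Suppose instead that $(C_2)$ holds. Subtracting the equations for $x_{n+1}$ and $z_{n+1}$ gives

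$$(I-B_n)(x_{n+1}-z_{n+1})=E_n(z_n)+(B_n-G'(z_n))(z_{n+1}-z_n).\tag{3.10}$$

The terms on the right have norms at most $k(u_n+\lambda_nd_n)u_n$ and $k(2u_n+\lambda_nd_n)\delta_n$. Therefore $\|x_{n+1}-z_{n+1}\|\le u_{n+1}$, and $\|x_{n+1}-x_n\|\le u_{n+1}+\delta_n+u_n=d_{n+1}$.

This proves (3.9). Since $u_n\to0$, we get $x_n\to x^*$ and (3.3).

*Uniqueness.* If $y\in\overline U(0,t^*)$ solves (1.1), then (3.6) gives $\|y-G^n(0)\|\le t^*-g^n(0)\to0$, where the powers denote iterates. So there is only one such $y$. The last assertion follows from (3.5), applied to $y$ and $x^*$. $\square$

**Corollary 3.3.** *Suppose that $(\mathcal D_1)$–$(\mathcal D_3)$ and (2.8) hold, and that $\overline U(x_0,1.34(1+\sigma)\eta)\subseteq D^0$. Then (1.2) converges to a solution of (1.1). In particular, for $\theta_n\in[0,1]$ the convergence criterion may be taken to be*

$$l_0c+2\sqrt{2l_0\nu}\le1.$$

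*Proof.* Apply Lemma 2.3 and Theorem 3.2 with $l=\infty$. $\square$

**Remark 3.4.** (a) In [6] one assumes $\lambda_n\le\lambda$ and $1+|\theta_n|\le\mu$, and uses a majorizing sequence $\{\alpha_n\}$ with limit $\alpha^*$. The weakest criterion there, [6, (2.31)], requires the denominators defining $\{\alpha_n\}$ to be positive.

If $\lambda_0\le1$, this criterion implies $(C_0)$, with $D_n\le\alpha_n-\alpha_{n-1}$. By Lemma 2.1, $(C_1)$ holds and the bounds (3.3) are at least as small as those of [6]. By (2.7), the inclusion $\overline U(x_0,(\mu+\lambda-1)(\alpha^*-c))\subseteq D_c$ assumed in [6] implies (3.2). If $l_0<l$, then $(C_1)$ admits strictly larger values of $\nu$.

(b) If $\lambda_0>1$, the term $l_0c$ in the denominators of [6] must be replaced by $a$, and then (a) applies again. To see that a change is needed, take $F(x)=x^2+\nu$, $\delta F(x,y)=x+y$, $x_0=0$, $x_{-1}=-1/2$ and $\theta_n=-1$. Then $l=l_0=1$ and [6, (2.31)] holds for small $\nu$, but $F$ has no real zero.

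(c) The proof uses $(\mathcal D_4)$ only on the convex hull of $y_0$ and the balls in (3.2). It can therefore be combined with the restricted regions of [2].

## 4. Optimality of the convergence criteria

We call a class *convergent* if (1.2) is well defined and converges for each of its triplets with $D=\mathcal X$, in all Banach spaces. The classes grow with $\nu$ and with $l$.

Both proofs use one construction. Let $\mathcal X=\mathcal Y$ be the space $\ell^1$, with its unit vectors labelled $e_0,e_1,\dots$ and $e_1',e_2',\dots$. Let $\mathcal X_1$ be the closed span of all of them except $e_0$. Let $Q:\mathcal X\times\mathcal X\to\mathcal X_1$ be a symmetric bilinear map, to be specified, that sends each pair of unit vectors to a signed unit vector or to $0$. Then $\|Q(x,y)\|\le\|x\|\,\|y\|$.

Define $S$ by $Se_0=e_1$ and $S=I$ on $\mathcal X_1$, and put

$$G(x)=\nu e_0+(\eta-\nu)e_1+k_0Q(x,x),\qquad F(x)=(I-aS)(x-G(x)).\tag{4.1}$$

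Then $F(0)=-\nu e_0$ and $F'(x)=I-aS-2l_0Q(x,\cdot)$. Let $x_0=0$ and $x_{-1}=ce_0$. For a system of the form (2.5), define

$$z_n=\sum_{j<n}\delta_je_j,\qquad x_n=z_n+u_ne_n',\qquad y_n=\theta_nx_n+(1-\theta_n)x_{n-1}\qquad(n\ge1).\tag{4.2}$$

The points $x_n$, $n\ge0$, are distinct, and

$$\|x_n\|=r_n,\qquad\|x_n-x_{n-1}\|=d_n,\qquad\|x_n-y_n\|=\lambda_nd_n,$$

$$\|y_n\|=p_{n-1}+|\theta_n|(\delta_{n-1}+u_n)+\lambda_nu_{n-1}.$$

The last expression equals $s_n$ in System I, and also in System II when $\theta_n\ge1$.

Let $\chi_n$ be the functional with $\chi_n(e_n)=\chi_n(e_{n+1}')=1$ and $\chi_n(e_n')=-1$ that vanishes on the other unit vectors. Given operators $B_n:\mathcal X\to\mathcal X_1$ with $\|B_n\|\le b_n$, set

$$\delta F(x_0,y_0)=I,\qquad\delta F(x_n,y_n)=(I-aS)(I-B_n)\quad(n\ge1).$$

At all other pairs set $\delta F(x,y)=F'((x+y)/2)$. Then $\mathcal A=I$, the first iterate is $x_1=\nu e_0$, and $(\mathcal D_2)$ and $(\mathcal D_3)$ hold. At the other pairs, (3.1) holds with $l_0$ in place of $l$. If the system stops at $N$, these definitions are made for $n\le N$ only.

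**Theorem 4.1.** *Let $\{\theta_n\}$ be bounded, with $\inf_{n\ge1}|1-\theta_n|>0$, and let $\nu_\infty$ be as in Lemma 2.4. There is $\Lambda<\infty$, independent of $\nu$ and $l$, such that the following are equivalent for all $\nu>0$ and $\Lambda l_0\le l<\infty$:*

*(a) $\mathcal K$ is convergent; (b) $\mathcal W$ is convergent; (c) $(C_1)$ holds; (d) $\nu<\nu_\infty$.*

*Proof.* We already have (d) $\Rightarrow$ (c) $\Rightarrow$ (b) $\Rightarrow$ (a). Consider System I with $l=\infty$, at a value $\nu$ for which $(C_\infty)$ fails, and put

$$\Lambda(\nu)=1+2\sup_{n\ge1}\frac{r_n+s_n}{\lambda_nd_n}.\tag{4.3}$$

The supremum is over the indices up to and including the stopping index, if there is one. We claim that $\mathcal K$ is not convergent when $l\ge\Lambda(\nu)l_0$. By Lemma 2.4, $\Lambda=\Lambda(\nu_\infty)$ is finite, since $r_n+s_n<1/k_0$ before stopping. So the claim proves (a) $\Rightarrow$ (d).

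Define

$$Q(e_i,e_j)=e_{\max\{i,j\}+1},\qquad Q(e_i,e_j')=Q(e_j',e_j')=e_{j+1}',$$

with all other products zero, and let $B_n=\min\{b_n,1\}\,\chi_n(\cdot)\,e_{n+1}'$. We have $G(z_1)=z_2$ and $G(z_{n+1})-G(z_n)=k_0(p_n+p_{n+1})\delta_ne_{n+1}$. Hence $G(z_n)=z_{n+1}$. If $b_n<1$, then

$$G(x_n)=z_{n+1}+k_0(2p_n+u_n)u_ne_{n+1}',\qquad B_n(x_{n+1}-x_n)=b_nd_{n+1}e_{n+1}'.$$

By (2.5), these add up to $x_{n+1}$. So (3.4) holds, and (4.2) is the sequence generated by (1.2).

If the system stops at $N$, then $B_Ne_{N+1}'=e_{N+1}'$ and $\delta F(x_N,y_N)$ is singular. Otherwise $\|x_{n+1}-x_n\|\ge u_n\not\to0$, and the iterates diverge.

It remains to verify (3.1) at the pairs $(x_n,y_n)$. Let $\Sigma=\|x_n-z\|+\|y_n-z\|$. For $n\ge1$ we have $\Sigma\ge\lambda_nd_n$ and $2\|z\|\le r_n+s_n+\Sigma$. Therefore

$$\|\delta F(x_n,y_n)-F'(z)\|\le l_0(r_n+s_n)+2l_0\|z\|\le2l_0(r_n+s_n)+l_0\Sigma\le\Lambda(\nu)l_0\Sigma.$$

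For $n=0$ the left side is at most $l_0\|y_0\|+2l_0\|z\|\le3l_0\Sigma$. This suffices, because $\lambda_nd_n\le r_n+s_n$ gives $\Lambda(\nu)\ge3$. $\square$

**Theorem 4.2.** *Let $l=l_0$ and $\theta_n\ge1$ for $n\ge1$. Then $\mathcal W$ is convergent if and only if $(C_2)$ holds. In that case, one triplet in $\mathcal W$ gives equality in all three estimates (3.3), for every $n\ge1$. In particular, for $\theta_n=1+\lambda$ the number $h^*$ in (2.9) is the exact threshold for $l\nu/(1-a)^2$ in $\mathcal W$.*

*Proof.* Sufficiency is part of Theorem 3.2. For the remaining assertions, use System II and define

$$\begin{aligned}
&Q(e_j,e_j)=e_{j+1},&&Q(e_i,e_j)=e_j\quad(i<j),\\
&Q(e_j,e_j')=e_{j+1}',&&Q(e_i,e_j')=e_j'\quad(i<j),\\
&Q(e_j',e_j')=-e_{j+1}',&&Q(e_j',e_{j+1}')=e_{j+1}',
\end{aligned}$$

with all other products zero. Put

$$B_n=G'(x_n)+k\lambda_nd_n\,\chi_n(\cdot)\,e_{n+1}'.$$

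Then $\|B_n\|\le b_n$. Also $\|\delta F(x_n,y_n)-F'(x_n)\|=l\|x_n-y_n\|$ for $n\ge0$. So the triplet belongs to $\mathcal W$.

We have $G'(z_n)e_n=2kp_ne_n$ and, inductively, $G(z_n)-z_n=f(p_n)e_n$. Thus the $z_n$ are the Newton iterates used in Section 3. Moreover,

$$\begin{aligned}
E_n(z_n)&=-ku_n^2Q(e_n',e_n')+k\lambda_nd_nu_ne_{n+1}'=k(u_n+\lambda_nd_n)u_n\,e_{n+1}',\\
(B_n-G'(z_n))(z_{n+1}-z_n)&=k(2u_n+\lambda_nd_n)\delta_n\,e_{n+1}',\\
B_ne_{n+1}'&=b_ne_{n+1}'.
\end{aligned}$$

By (3.10), the sequence (4.2) is generated by (1.2) as long as $b_n<1$. If $(C_2)$ holds, then $x^*=\sum_j\delta_je_j$ and $\|x_n-x^*\|=u_n+t^*-p_n$. This gives equality in (3.3).

If the system never stops and $u_n\not\to0$, the iterates diverge. Suppose finally that it stops at $N$. Each $b_n$ is continuous in $\nu$ where it is defined, and tends to $0$ with $\nu$. Hence there are $\nu'\le\nu$ and $M\le N$ for which $b_1,\dots,b_{M-1}<1$ and $b_M=1$. The triplet constructed for $\nu'$ belongs to $\mathcal W$, and its operator $\delta F(x_M,y_M)$ is singular. $\square$

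**Remark 4.3.** Criterion $(C_2)$ is sufficient for the class $\mathcal K$ of [6], but we have proved its necessity only for $\mathcal W$. The examples in both theorems need not satisfy $\delta F(x,y)(x-y)=F(x)-F(y)$. Imposing that identity may permit weaker criteria.

## 5. Numerical examples

In the examples below $c=0$ and $l_0=1$.

**Example 5.1.** Consider the secant method, $\theta_n=0$. Table 1 lists System I with $l=\infty$.

TABLE 1. System I for $\theta_n=0$.

| $n$ | $u_n$, $\nu=0.135$ | $u_n$, $\nu=0.136$ | $d_n$, $\nu=0.136$ |
|---|---|---|---|
| 2 | 0.002844 | 0.002911 | 0.021407 |
| 3 | 0.004565 | 0.004725 | 0.013010 |
| 4 | 0.005063 | 0.005308 | 0.011722 |
| 5 | 0.005180 | 0.005508 | 0.011359 |
| 6 | 0.005173 | 0.005585 | 0.011269 |

For $\nu=0.135$ we have $t^*<0.1609$ and $\delta_6<5.4\times10^{-5}$. Lemma 2.2 applies with $N=6$, $U=0.0052$, $\bar b=\bar\psi=0.3322$ and $\bar\varphi=0.6592$. So the method converges for every $l$.

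For $\nu=0.136$ we have $p_5>0.1621$ and $t^*<0.1624$. If $n\ge6$ and $u_{n-1},u_n\ge0.0055$, then $\varphi_n\ge0.6649>0.6648\ge1-b_n$, so $u_{n+1}\ge u_n$. Hence $(C_\infty)$ fails, and $d_n\ge0.011$ for $n\ge1$. Since $r_n+s_n=2p_{n-1}+d_n$, formula (4.3) gives

$$\Lambda(0.136)\le3+4t^*/0.011<63.$$

Thus for every $l\ge63$ the optimal bound on $\nu$ in $\mathcal K$ lies in $[0.135,\,0.136]$. By contrast, $(C_0)$ already fails for $l=63$ and $\nu=0.05$, where $D_9>3$.

**Example 5.2.** Let $\theta_n=2$ and $l=1$. Table 2 lists System II.

TABLE 2. System II for $\theta_n=2$.

| $n$ | $u_n$, $\nu=0.212$ | $b_n$, $\nu=0.212$ | $u_n$, $\nu=0.213$ | $b_n$, $\nu=0.213$ |
|---|---|---|---|---|
| 2 | 0.04544 | 0.7944 | 0.04664 | 0.8030 |
| 3 | 0.05246 | 0.8264 | 0.05749 | 0.8483 |
| 4 | 0.05048 | 0.8146 | 0.06783 | 0.8769 |
| 5 | 0.04191 | 0.7863 | 0.10672 | 1.0033 |

For $\nu=0.212$ we have $t^*<0.3051$, $\delta_3<0.0006$ and $\delta_4<10^{-6}$. Lemma 2.2 applies with $N=4$, $U=0.053$, $\bar b=0.8228$, $\bar\varphi=0.1596$ and $\bar\psi=0.2126$. For $\nu=0.213$ the system stops at $n=5$.

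So the optimal bound on $\nu$ in $\mathcal W$ lies in $[0.212,\,0.213]$. Criterion $(C_0)$, and with it that of [6], fails for $\nu=0.152$, where $3T_5+T_4>1$.

**Example 5.3.** Let $\mathcal X=\mathcal Y=D=\mathbb R$, $x_{-1}=x_0=0$ and

$$F(x)=x-\frac18-\int_0^x2t\cos(Mt)\,dt,$$

with the ordinary divided difference. Here $l_0=1$ and $\nu=1/8$. By Corollary 3.3, (1.2) converges for every $M$ and every choice of $\theta_n\in[0,1]$. The Lipschitz constant of $F'$ on $[0,1/8]$ tends to infinity with $M$. By Remark 2.6(a), $(C_0)$ fails for large $M$ on every region containing this interval.

## References

[1] I. K. Argyros, J. A. Ezquerro, M. A. Hernández-Verón, S. Hilout, and Á. A. Magreñán, *Enlarging the convergence domain of secant-like methods for equations*, Taiwanese J. Math. **19** (2015), no. 2, 629–652.

[2] I. K. Argyros and S. George, *Extending the solvability of equations using secant-type methods in Banach space*, J. Numer. Anal. Approx. Theory **50** (2021), no. 2, 97–107.

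[3] I. K. Argyros and S. Hilout, *Convergence conditions for secant-type methods*, Czechoslovak Math. J. **60** (2010), no. 1, 253–272.

[4] I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity **28** (2012), no. 3, 364–387.

[5] I. K. Argyros and S. Hilout, *Weaker convergence conditions for the secant method*, Appl. Math. **59** (2014), no. 3, 265–284.

[6] I. K. Argyros and Á. A. Magreñán, *A unified convergence analysis for secant-type methods*, J. Korean Math. Soc. **51** (2014), no. 6, 1155–1175.

[7] J. E. Dennis, *Toward a unified convergence theory for Newton-like methods*, Nonlinear Functional Analysis and Applications, pp. 425–472, Academic Press, New York, 1971.

[8] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543, 2015.

[9] J. A. Ezquerro, M. A. Hernández, N. Romero, and A. I. Velasco, *Improving the domain of starting points for secant-like methods*, Appl. Math. Comput. **219** (2012), no. 8, 3677–3692.

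[10] J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. **20** (2000), 521–532.

[11] M. A. Hernández, M. J. Rubio, and J. A. Ezquerro, *Secant-like methods for solving nonlinear integral equations of the Hammerstein type*, J. Comput. Appl. Math. **115** (2000), 245–254.

[12] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[13] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[14] F. A. Potra and V. Pták, *Nondiscrete Induction and Iterative Processes*, Pitman, Boston, 1984.

[15] J. W. Schmidt, *Untere Fehlerschranken für Regula-falsi-Verfahren*, Period. Math. Hungar. **9** (1978), no. 3, 241–247.
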